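# CONVEX MARKOV CONTROL PROCESSES WITH OPTIMAL AVERAGE COST ZERO IN WHICH EVERY MONOTONE STATIONARY POLICY HAS INFINITE AVERAGE COST

Claude

*Autonomous unpublished manuscript*

Flores-Hernández and Montes-de-Oca gave four conditions under which a convex discounted Markov control process on the real line has a monotone optimal policy. They extended this result to the average cost under hypotheses that yield the optimality equation. Firstly, it is shown here that the extension fails without such hypotheses, even when a stationary optimal policy exists. For each of the four conditions, a model is constructed in which one stationary policy has average cost zero, while every monotone (nonrandomized) stationary policy has infinite average cost. The models have unbounded costs and very heavy-tailed noise. Secondly, it is proved that, under the same conditions and with a finite optimal average cost, monotone time-dependent Markov policies are $\varepsilon$-optimal for any given initial state. No ergodicity is needed for this.

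*Keywords:* Markov control process, average cost, monotone policy, vanishing discount approach, counterexample

*AMS Subject Classification:* 90C40, 93E20

## 1. INTRODUCTION

This paper contains a negative result and a positive one.

Consider a Markov control process (MCP) with real states and controls and a convex cost. Flores-Hernández and Montes-de-Oca [9] gave four conditions, C1 – C4, each of which ensures a monotone discount optimal policy for every discount factor. In Section 7 of [9] they obtain monotone average optimal policies as well, under further hypotheses from [12] that provide a solution of the average cost optimality equation. It is natural to ask whether those hypotheses serve only to guarantee that a stationary optimal policy exists. In other words, if there is such a policy, can it be chosen monotone?

Firstly, it is proved that it cannot, and that the loss may be infinite (Theorem 3.1). For each of C1 – C4 there is a model in which a stationary policy has average cost zero from every state, while every stationary policy with finitely many intervals of monotonicity has infinite average cost from every state. For C2 the dynamic is simply

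$$x_{t+1}=x_t-a_t+\xi_t,\qquad a_t\ge 0.$$

In these models the noise has no logarithmic moment, and the state cost grows almost exponentially in one direction and vanishes in the other.

Secondly, it is shown what remains true without the optimality equation (Theorem 3.2). If the optimal average cost is finite at every state, then at each given initial state it is approached by Markov policies whose decision functions are all monotone. Thus, in the examples, neither stationarity nor monotonicity raises the optimal value, but together they raise it from $0$ to $+\infty$.

Previous works transfer structure from discounted to average optimal policies by bounding the relative discounted values. General theorems, which yield an optimality inequality, are in [6, 7, 15], and applications to structured policies are in [2, 8]. The present examples satisfy no such inequality (see Section 7).

Classical counterexamples show that stationary policies need not be $\varepsilon$-optimal (Ross [13]), that a policy optimal for all large discount factors need not be average optimal (Flynn [10]), and that the optimality inequality may be strict (Cavazos-Cadena [3]). They have countable state spaces and do not concern convex models or monotone policies. An antecedent of Theorem 3.2 is the result of Derman and Strauch [5] that randomized Markov policies suffice for a fixed initial state. That result gives no structure.

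Section 2 fixes the terminology and Section 3 states the theorems. The examples are presented in Section 4, and the proofs are given in Sections 5 and 6. Sections 7 and 8 contain remarks on the vanishing discount approach and the conclusions.

## 2. PRELIMINARIES

### 2.1. Terminology

"Increasing" and "decreasing" are understood in the weak sense. Write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$.

Let $X,A\subset\mathbb R$, let $A(x)\subset A$ be nonempty for each $x\in X$, and put $\mathbb K=\{(x,a):x\in X,\ a\in A(x)\}$. A function $G$ on $\mathbb K$ is *superadditive* if

$$G(x,a')+G(x',a)\le G(x,a)+G(x',a')$$

whenever $x\le x'$, $a\le a'$ and $a,a'\in A(x)\cap A(x')$. It is *subadditive* if the reverse inequality holds. It is *inf-compact* if all the sets $\{a\in A(x):G(x,a)\le r\}$ are compact.

The multifunction $x\to A(x)$ is *ascending* if $x\le x'$, $a\in A(x)$ and $a'\in A(x')$ imply $\min\{a,a'\}\in A(x)$ and $\max\{a,a'\}\in A(x')$. It is *descending* if $x\to -A(x)$ is ascending.

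### 2.2. Markov control processes

Let $\{X,A,\{A(x)\},Q,c\}$ be a Markov control model (see [12]) whose transition law $Q$ is induced by

$$x_{t+1}=F(x_t,a_t,\xi_t),$$

where the $\xi_t$ are independent copies of a real random variable $\xi$. Let $\mathbb F$ be the set of measurable functions $f$ with $f(x)\in A(x)$ for all $x$. A *Markov policy* is a sequence $\{f_t\}$ in $\mathbb F$. A *stationary policy* is a constant sequence, identified with an element of $\mathbb F$. General policies may be randomized and history dependent.

Write $c_t=c(x_t,a_t)$. For a policy $\pi$, an initial state $x$ and $\alpha\in(0,1)$, define

$$V_\alpha(\pi,x)=\sum_{t=0}^\infty\alpha^t\,\mathrm E_x^\pi c_t,\qquad J_n(\pi,x)=\frac1{n+1}\sum_{t=0}^n\mathrm E_x^\pi c_t,\qquad J(\pi,x)=\limsup_{n\to\infty}J_n(\pi,x).$$

The infima of $V_\alpha$ and $J$ over all policies are denoted by $V_\alpha^*(x)$ and $J^*(x)$.

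## 3. MONOTONE POLICIES OF AVERAGE MCPs

### 3.1. Assumptions and conditions

The following are Assumptions 4.1 and 4.2 and Conditions 1 – 4 of [9].

**Assumption 3.1.**

a) $c$ is real-valued, nonnegative, lower semicontinuous (l.s.c.) and inf-compact.

b) $Q$ is strongly continuous, i.e., $\int v(z)Q(\mathrm dz|\cdot,\cdot)$ is continuous for every bounded measurable $v$.

c) For every $\alpha\in(0,1)$ there is a policy $\pi$ such that $V_\alpha(\pi,\cdot)$ is finite.

**Assumption 3.2.** $X$ and $A$ are intervals, $\mathbb K$ is convex, $A(x')\subset A(x)$ for $x\le x'$, and $c$ is convex.

**Condition 1. (C1)** $F(x,a,s)=\gamma x+\delta a+s$ with $\gamma,\delta>0$, $x\to A(x)$ is descending, and $c$ is superadditive.

**Condition 2. (C2)** $\mathbb K$ is a lattice, $F(x,a,s)=\gamma x+\delta a+s$ with $\gamma>0>\delta$, $x\to A(x)$ is ascending, and $c$ is subadditive.

**Condition 3. (C3)** $x\to A(x)$ is descending, and $c$ is superadditive and increasing in $x$. Each $F(\cdot,\cdot,s)$ is convex, superadditive, and increasing in both variables.

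**Condition 4. (C4)** $\mathbb K$ is a lattice, $x\to A(x)$ is ascending, and $c$ is subadditive and increasing in $x$. Each $F(\cdot,\cdot,s)$ is convex, subadditive, increasing in $x$ and decreasing in $a$.

Under both assumptions, Theorems 4.1 and 4.2 of [9] give a stationary discount optimal policy for every $\alpha$. It is decreasing under C1 or C3, and increasing under C2 or C4.

### 3.2. Main results

The two theorems are proved in Sections 5 and 6.

**Theorem 3.1.** For each $i=1,\dots,4$ there is a model with $X=\mathbb R$ that satisfies Assumptions 3.1 and 3.2 and C$i$, and has the following properties.

a) There is $f^*\in\mathbb F$ such that $J(f^*,x)=J^*(x)=0$ for all $x$.

b) Let $f\in\mathbb F$ be monotone, in either direction, on each interval of a finite partition of $\mathbb R$. Then, for every $x$, $J_n(f,x)\ge n^{1/3}$ for all large $n$. In particular, $J(f,x)=+\infty$.

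**Theorem 3.2.** Suppose that Assumptions 3.1 and 3.2 and one of C1 – C4 hold, and that $J^*(x)<+\infty$ for all $x$. Then, for each $x_0\in X$ and $\varepsilon>0$, there is a Markov policy $\sigma=\{f_t\}$ such that

$$J(\sigma,x_0)\le J^*(x_0)+\varepsilon,$$

where every $f_t$ is decreasing under C1 or C3, and increasing under C2 or C4.

## 4. EXAMPLES

Both examples use the same disturbance. Let $D=\{0,1,10,10^2,\dots\}$, and let $N$ take values in $D$, with

$$\mathrm P(N=0)=\frac12,\qquad \mathrm P(N\ge10^m)=\frac1{400m},\quad m=1,2,\dots$$

Let $U$ be uniform on $(0,1)$ and independent of $N$. Put $\xi=N-U$, and likewise $\xi_t=N_t-U_t$. Then $\xi$ has a density, $\xi>-1$, $\mathrm E\xi=+\infty$, and $\xi<0$ exactly when $N=0$.

For a number $\theta>0$ to be specified, define

$$\varphi(x)=\int_x^\infty\frac{\theta e^{-\theta s}}{\ln(e+\theta s^-)}\,\mathrm ds .$$

The integrand is positive and decreasing, so $\varphi$ is positive, decreasing and convex. The substitution $s=x+r$ shows that

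$$\frac{e^{-\theta x}}{\ln(e+\theta x^-)}\le\varphi(x)\le e^{-\theta x},\qquad \lim_{x\to-\infty}e^{\theta x}\varphi(x)=0. \tag{1}$$

### 4.1. Example for C1 and C2

**Example 4.1.** A dividend problem. Take $X=\mathbb R$, $A=A(x)=[0,+\infty)$, and

$$x_{t+1}=x_t-a_t+\xi_t,\qquad c(x,a)=\varphi(x)+(x/2-a)^++(a-x)^+ .$$

A firm with surplus $x$ is penalized for deficits, and for paying out less than half of $x$ or more than $x$. Choose $\theta>0$ with $\mathrm Ee^{-\theta\xi}=1$. This is possible because $\theta\mapsto\mathrm Ee^{-\theta\xi}$ is continuous, equals $1$ at $0$, has right derivative $-\infty$ there, and tends to $+\infty$.

### 4.2. Example for C3 and C4

**Example 4.2.** A system whose control may fail. Take $X=A=A(x)=\mathbb R$, and

$$x_{t+1}=\begin{cases}x_t+\xi_t,&\xi_t<0,\\ x_t/2+a_t+\xi_t,&\xi_t\ge0,\end{cases}\qquad c(x,a)=\varphi(x)+a^++(x/2+a)^- .$$

Choose $\theta>0$ with $\mathrm E[e^{-\theta\xi};\,\xi<0]=1$. This expectation increases continuously from $1/2$ to $+\infty$, so the choice is possible.

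**Lemma 4.1.** Both examples satisfy Assumptions 3.1 a, b and 3.2. Example 4.1 satisfies C2, and Example 4.2 satisfies C4 after the change $x\to-x$. After the further change $a\to-a$, they satisfy C1 and C3, respectively.

Proof. The costs are nonnegative, continuous and convex, and they tend to $+\infty$ as $|a|\to\infty$ in $A$. Strong continuity follows from the continuity of translations in $L^1$. The control sets are constant, so $\mathbb K$ is a convex lattice and $x\to A(x)$ is both ascending and descending.

A convex function of $x-a$ or of $x/2-a$ is subadditive, and so is a function of one variable. This gives C2 for Example 4.1.

After $x\to-x$, the cost of Example 4.2 is $\varphi(-x)+a^++(x/2-a)^+$, which is subadditive and increasing in $x$. Moreover, $F(x,a,s)$ equals $x-s$ for $s<0$ and $x/2-a-s$ for $s\ge0$. This gives C4. Finally, $a\to-a$ turns C2 into C1 and C4 into C3. □

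Assumption 3.1 c will follow from Lemma 5.8.

## 5. PROOF OF THEOREM 3.1

The two examples are treated together, in their original coordinates. Define the *target* as $y=x-a$ in Example 4.1 and $y=x/2+a$ in Example 4.2. In both cases,

$$c=\varphi(x)+(y-x/2)^++y^- . \tag{2}$$

In Example 4.1, $y_t\le x_t$ and $x_{t+1}=y_t+\xi_t$. In Example 4.2, $y_t$ is unrestricted, and $x_{t+1}$ equals $y_t+\xi_t$ if $N_t>0$ and $x_t+\xi_t$ otherwise.

The initial state $x_0$ is fixed. The letter $C$ denotes positive constants that do not depend on time.

The proof rests on three facts. Each visit to a low state adds an almost permanent amount to the expected cost per period. A monotone policy cannot afford to avoid such visits. A nonmonotone stationary policy can avoid them, by keeping a slowly rising reserve whose size is recorded in the digits of the state.

Three known ideas are used. The function $e^{-\theta x}$ comes from Lundberg's martingale in ruin theory [1]. Autoregressions with such heavy tails can be null recurrent [17]. Storing information in digits is an old device in decentralized control [14].

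### 5.1. Monotone policies

**Lemma 5.1.** For each $b\ge0$ there is $C$ such that, under any policy and for all $n\ge2$,

$$\sum_{t<n}\mathrm P(x_t\le b)\le C(\ln n)^2\,\mathrm E\varphi(x_n).$$

Proof. Let $\Lambda=\mathbb R$ in Example 4.1 and $\Lambda=(-\infty,0)$ in Example 4.2, so that $\mathrm E[e^{-\theta\xi};\xi\in\Lambda]=1$. Define

$$g(x)=(e^{-\theta x}-e^{-\theta b})^+,\qquad \hat g(x)=\mathrm E[g(x+\xi);\,\xi\in\Lambda],\qquad \bar x_t=\max\{x_t,-t\}.$$

If $\xi_t\in\Lambda$, then $x_{t+1}\le x_t+\xi_t$. As $\xi_t>-1$, it follows that $\bar x_{t+1}\le\bar x_t+\xi_t$. Since $g$ is nonnegative and decreasing, $\mathrm Eg(\bar x_{t+1})\ge\mathrm E\hat g(\bar x_t)$.

For $x>b$, $\hat g(x)\ge0=g(x)$. For $-n\le x\le b$,

$$\begin{aligned}\hat g(x)-g(x)&=e^{-\theta b}-\mathrm E\big[\min\{e^{-\theta(x+\xi)},e^{-\theta b}\};\,\xi\in\Lambda\big]\\&\ge\big(e^{-\theta b}-e^{-\theta(b+1)}\big)\,\mathrm P(\xi\ge n+b+1)\ge\frac1{C\ln n}.\end{aligned}$$

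Summing over $t<n$ gives $\mathrm Eg(\bar x_n)\ge(C\ln n)^{-1}\sum_{t<n}\mathrm P(x_t\le b)$. Finally, (1) gives $\varphi(x_n)\ge\varphi(\bar x_n)\ge g(\bar x_n)/\ln(e+\theta n)$. □

**Lemma 5.2.** Let $f\in\mathbb F$ be monotone on some half-line $[x^*,+\infty)$, and let $y(x)$ be its target. Suppose that $\mathrm Ec_1<+\infty$. Then $y(x)\le\rho x$ for all large $x$, where $\rho=0.96$.

Proof. With probability $1/(400m(m+1))$, $N_0=10^m$. Given this event, $x_1$ is uniform on $(y_0+10^m-1,\,y_0+10^m)$. By (2), this interval contains a point $z_m$ with $y(z_m)\le z_m/2+Cm^2$.

Let $z_m\le x\le z_{m+1}$, with $m$ large. In Example 4.1,

$$f(x)\ge\min\{f(z_m),f(z_{m+1})\}\ge(1/2-o(1))10^m\ge(1/20-o(1))x,$$

so $y(x)\le(0.95+o(1))x$. In Example 4.2, $f(x)\le\max\{f(z_m),f(z_{m+1})\}\le Cm^2$, so $y(x)\le(1/2+o(1))x$. □

**Lemma 5.3.** If $f\in\mathbb F$ is monotone on some half-line $[x^*,+\infty)$, then $J_n(f,x_0)\ge n^{1/3}$ for all large $n$.

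Proof. Let $T_n=\sum_{t\le n}\mathrm Ec_t$. Since $T_n$ is increasing, it suffices to show that, for all large $n$,

$$T_{2n}\ge\frac{n^{3/2}}{C(\ln n)^3}. \tag{3}$$

It may be assumed that $\mathrm Ec_1<+\infty$ and $T_n\le n^2$, since otherwise (3) is clear. Choose $b\ge101$, independent of $n$, such that $y(x)\le\rho x$ for $x\ge b$.

If $N_s=0$, then $x_{s+1}\le x_s$. If $N_s>0$, then, because $y_s\le x_s/2+c_s$,

$$x_{s+1}^+\le\rho x_s^++N_s+c_s\mathbf 1\{x_s<b\}.$$

Put $q=\lceil400\ln n\rceil$ and fix $t$ with $q\le t<n$. Let $s_0>s_1>\dots>s_{r-1}$ be the times $s<t$ with $N_s>0$. Iteration yields

$$x_t\le\rho^rx_0^++\sum_{i<r}\rho^i\big(N_{s_i}+c_{s_i}\mathbf 1\{x_{s_i}<b\}\big). \tag{4}$$

Consider three events.

i) $N_{s_i}\le10^{i/100}$ for all $i<r$. Given the times $s_i$, the $N_{s_i}$ are independent, and $\mathrm P(N\ge10^m\,|\,N>0)=1/(200m)$. So this event has probability at least

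$$\prod_{m=1}^n\Big(1-\frac1{200m}\Big)^{100}\ge\prod_{m=1}^n\Big(1-\frac1{2m}\Big)\ge\frac1{2\sqrt n}.$$

ii) $c_s\le n^3$ for all $s\le n$. By Markov's inequality, this fails with probability at most $1/n$.

iii) At least $q/4$ of the times $s_i$ lie in $[t-q,t)$. By Hoeffding's inequality, this fails with probability at most $e^{-q/8}\le1/n$.

Suppose that all three occur and that $x_s\ge b$ for all $s\in[t-q,t)$. Since $10^{1/100}\rho<0.99$ and $\rho^{q/4}\le n^{-4}$, (4) gives

$$x_t\le n^{-4}x_0^++100+25/n\le b$$

for large $n$. Hence $\sum_{s=t-q}^t\mathrm P(x_s\le b)\ge1/(3\sqrt n)$. Summing over $t$,

$$\sum_{s<n}\mathrm P(x_s\le b)\ge\frac{n-q}{3(q+1)\sqrt n}\ge\frac{\sqrt n}{C\ln n}.$$

By Lemma 5.1, $\mathrm Ec_m\ge\sqrt n/(C(\ln n)^3)$ for $n\le m\le2n$. This proves (3). □

### 5.2. A stationary policy with zero average cost

Let $D_2=\{u+u':u,u'\in D\}$. Let $d(x)$ be the distance from $x$ to $D_2$, and put $\ell(x)=(\ln\ln\max\{x,e\})^2$. Note that $d(x)\le|x|$ and $\ell(x)\le x^+/5$. A *power of ten* means one of $1,10,10^2,\dots$ Define

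- $Z(x)$ as the largest power of ten not exceeding $\max\{1,d(x),\ell(x)\}$;
- $u(x)$ as the largest element of $D$ not exceeding $(x-5Z(x))^+/4$.

The policy $f^*$ is given by the measurable target

$$y^*(x)=\begin{cases}\min\{x,\,5Z(x)+u(x)\}&\text{in Example 4.1},\\5Z(x)+u(x)&\text{in Example 4.2}.\end{cases}$$

Here $5Z(x)$ is the reserve. The function $d$ recovers its order of magnitude after a disturbance, and $\ell$ raises it when the state is exceptionally large.

Throughout this subsection the system is driven by $f^*$, and $Z_t=Z(x_t)$, $u_t=u(x_t)$. The largest element of $D$ not exceeding $w\ge0$ is at least $(w-1)/10$. From this and the definitions,

$$\min\{x,5Z(x)\}\le y^*(x)\le5Z(x)+x^+/4,\qquad y^*(x)\ge x/40\ \text{ for }x\ge0. \tag{5}$$

Consequently,

$$x_{s+1}\ge N_s-|x_0|-s-1,\qquad x_{s+1}\ge x_s/100\ \text{ if }x_s\ge100. \tag{6}$$

Call $s$ a *writing time* if $x_s\ge5Z_s$ in Example 4.1, or if $N_s>0$ in Example 4.2. In both examples,

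$$x_{s+1}=\begin{cases}5Z_s+u_s+N_s-U_s&\text{if $s$ is a writing time},\\x_s+N_s-U_s&\text{otherwise}.\end{cases} \tag{7}$$

**Lemma 5.4.** If $Z$ is a power of ten and $x\in D_2+[4Z,5Z]$, then $Z\le d(x)\le5Z$.

Proof. The upper bound is clear. Each element of $D$ is a multiple of $10Z$ or lies in $[0,Z]$. Hence, modulo $10Z$, the set $D_2$ lies in $[0,2Z]$, while $x$ lies in $[4Z,7Z]$. □

**Lemma 5.5.** Let $L_t=(\ln t)^2/40$. Then $\mathrm P(Z_t<L_t)=O(t^{-2})$.

Proof. Consider two events.

H1. There is $\tau<t$ with $N_\tau\ge10^{\sqrt t}$.

H2. For every power of ten $Z\ge L_t$, each block of $Z$ consecutive times in $[0,t)$ contains a time $s$ with $N_s\ge10Z$.

The probability that one of them fails is at most

$$\exp\Big(-\frac t{400\lceil\sqrt t\,\rceil}\Big)+t\sum_{k:\,10^k\ge L_t}\exp\Big(-\frac{10^k}{400(k+1)}\Big)=O(t^{-2}).$$

Suppose that both hold and that $t$ is large. Let $\tau<r\le t$, with no writing time strictly between $\tau$ and $r$. By (6) and (7), $x_r\ge10^{\sqrt t}-|x_0|-2t\ge e^{\sqrt t}$. Hence $\ell(x_r)\ge10L_t$ and $Z_r\ge L_t$.

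It remains to carry this bound past successive writing times. Let $s<t$ be a writing time with $Z:=Z_s\ge L_t$. Let $s<r\le t$, with no writing time strictly between $s$ and $r$. It will be shown, by induction on $r$, that

$$x_r\in D_2+[4Z,5Z]. \tag{8}$$

By Lemma 5.4, this gives $Z_r\ge Z$, as required. For $r=s+1$, (8) follows from (7). Let $r>s+1$.

In Example 4.2, $N_i=0$ for $s<i<r$, so $r-s\le Z$ by H2. Then

$$x_r=(u_s+N_s)+(5Z-U_s-\dots-U_{r-1}),$$

which gives (8).

In Example 4.1, take $s<i<r$. The induction hypothesis gives $x_i\ge4Z$ and $d(x_i)\le5Z$. If $Z_i>Z$, then $Z_i\le\ell(x_i)\le x_i/5$, and $i$ would be a writing time. So $Z_i\le Z$, and $x_i<5Z$ because $i$ is not a writing time. As $x_i\ge N_{i-1}+4Z-1$, it follows that $N_{i-1}<10Z$. This holds for all $s<i<r$, so H2 gives $r-s\le Z$. Therefore

$$4Z\le5Z-(r-s)\le x_{r-1}-U_{r-1}\le5Z.$$

Adding $N_{r-1}\in D_2$ gives (8). □

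**Lemma 5.6.** $\sup_t\mathrm Ee^{-\theta x_t}<+\infty$, and $W:=\sup_tx_t^-$ has a finite second moment.

Proof. Given the history up to time $t$, the conditional expectation of $e^{-\theta x_{t+1}}$ is $e^{-\theta y_t}$ in Example 4.1. In Example 4.2 it is

$$e^{-\theta x_t}+e^{-\theta y_t}\,\mathrm E[e^{-\theta\xi};\,\xi\ge0].$$

In both cases it lies between $e^{-\theta x_t}$ and $e^{-\theta x_t}+e^{-5\theta Z_t}$. By Lemma 5.5, $\sum_t\mathrm Ee^{-5\theta Z_t}<+\infty$. Thus $e^{-\theta x_t}$ is a submartingale bounded in $L^1$. Doob's maximal inequality gives $\mathrm P(W>w)\le Ce^{-\theta w}$. □

**Lemma 5.7.** There is $\kappa>0$ such that, for all $t\ge2$,

a) $\mathrm EZ_t^2\le C(\ln t)^4$;

b) $\mathrm P(x_t\le t)\le Ct^{-\kappa}$.

Proof.

a) Let $R_t$ be the length of the longest run of zeros in $N_0,\dots,N_{t-1}$, and put $B_t=1+|x_0|+W+R_t$. It is claimed that

$$d(x_r)\le\max\Big\{5\max_{s<r}Z_s,\ B_t\Big\},\qquad r\le t. \tag{9}$$

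This is clear if $r=0$ or if $r-1$ is a writing time. Otherwise, in Example 4.1,

$$d(x_r)\le|x_{r-1}-U_{r-1}|\le\max\{5Z_{r-1},W+1\}.$$

In Example 4.2, if $s$ is the last writing time before $r$, then

$$d(x_r)\le|5Z_s-U_s-\dots-U_{r-1}|\le\max\{5Z_s,R_t+1\}.$$

If there is no such $s$, then $d(x_r)\le|x_0|+R_t$. This proves (9).

A power of ten not exceeding $5Z_s$ does not exceed $Z_s$. Hence (9) and induction give

$$Z_t\le B_t+\max_{r\le t}\ell(x_r).$$

Since $\mathrm P(R_t\ge j)\le t2^{-j}$, Lemma 5.6 yields $\mathrm EB_t^2\le C(\ln t)^2$.

Next, $Z(x)\le1+|x|$, so (5) gives $1+|x_{r+1}|\le10\max\{1+|x_r|,N_r\}$. Thus $x_r\le(1+|x_0|)10^{t+M}$ for $r\le t$, where $M=\log_{10}\max\{1,N_0,\dots,N_{t-1}\}$. As $\mathrm P(M\ge te^w)\le e^{-w}$ for $w\ge0$,

$$\mathrm E\max_{r\le t}\ell(x_r)^2\le C\,\mathrm E\big(\ln(t+M)\big)^4\le C(\ln t)^4 .$$

b) Let $t$ be large. Suppose that $N_{t-i}\ge10^{3i}$ for some integer $i\in[\ln t,t]$. By (6), $x_{t-i+1}\ge10^{3i-1}$, and then $x_t\ge10^{i+1}>t$. The probability that there is no such $i$ is

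$$\prod_{\ln t\le i\le t}\Big(1-\frac1{1200\,i}\Big)\le C\Big(\frac{\ln t}{t}\Big)^{1/1200}.$$

Any $\kappa\in(0,1/1200)$ therefore works. □

**Lemma 5.8.** Under $f^*$, $\mathrm Ec_t$ is finite for every $t$, and $\mathrm Ec_t\to0$.

Proof. Put $Y_t=Z_t+W$ and $k_t=(y_t-x_t/2)^++y_t^-$, so that $c_t=\varphi(x_t)+k_t$. By (5), $k_t\le5Y_t$, and $k_t=0$ if $x_t\ge20Y_t$. Finiteness follows from (1), Lemma 5.6 and the bound on $Z_t$ in the last proof. Moreover,

$$\begin{aligned}\mathrm Ek_t&\le5\,\mathrm E[Y_t;\,x_t\le t]+5\,\mathrm E[Y_t;\,20Y_t>t]\\&\le5\big(\mathrm EY_t^2\;\mathrm P(x_t\le t)\big)^{1/2}+100\,\mathrm EY_t^2/t,\end{aligned}$$

which tends to $0$ by Lemma 5.7.

Given $\eta>0$, use (1) to choose $w$ such that $\varphi(x)\le\eta e^{-\theta x}$ for $x\le-w$. Then

$$\mathrm E\varphi(x_t)\le\eta\sup_s\mathrm Ee^{-\theta x_s}+\varphi(-w)\,\mathrm P(x_t\le t)+\varphi(t).$$

Letting $t\to\infty$ and then $\eta\to0$ shows that $\mathrm E\varphi(x_t)\to0$. □

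Proof of Theorem 3.1. The state $x_0$ was arbitrary, and $f^*$ does not depend on it. So Lemma 5.8 gives part a and Assumption 3.1 c. A function with finitely many intervals of monotonicity is monotone on a right half-line, so Lemma 5.3 gives part b. Both parts are preserved by the changes $x\to-x$ and $a\to-a$. Lemma 4.1 completes the proof. □

## 6. PROOF OF THEOREM 3.2

By the change $a\to-a$, it suffices to consider C1 and C3. The first lemma is the one-step argument of [4, 9, 16], included for completeness.

**Lemma 6.1.** Let $v:X\to[0,+\infty)$ be convex and, under C3, increasing. For $\lambda>0$ put

$$G(x,a)=\lambda c(x,a)+\mathrm Ev(F(x,a,\xi)),\qquad w(x)=\inf_{a\in A(x)}G(x,a),$$

and suppose that $w$ is finite. Then $G$ is l.s.c., and $w$ is convex and, under C3, increasing. The minimizers of $G(x,\cdot)$ form a nonempty compact interval, whose greatest element is decreasing in $x$.

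Proof. Strong continuity and monotone convergence show that $G$ is l.s.c. It is inf-compact because $G\ge\lambda c$, and it is convex because $v\circ F$ is convex in $(x,a)$. So $w$ is convex and the minimizers form a nonempty compact interval. Under C3, $G$ increases and $A(x)$ shrinks as $x$ increases, so $w$ is increasing.

Let $x\le x'$, and let $a\le a'$ in $A(x')$. Both $F(x,a',s)$ and $F(x',a,s)$ lie between $F(x,a,s)$ and $F(x',a',s)$. Their sum is at most the sum of the latter two, with equality under C1. Hence $v\circ F$, and therefore $G$, is superadditive.

Now let $a$ and $a'$ be the greatest minimizers at $x$ and $x'$, and suppose that $a<a'$. Both belong to $A(x')\subset A(x)$, since the multifunction is descending. Then $G(x,a')+G(x',a)\le w(x)+w(x')$. So $a'$ is a minimizer at $x$, which is a contradiction. □

**Lemma 6.2.** Let $\sigma^j=\{f^j_s\}$ and $\sigma=\{f_s\}$ be Markov policies with $f^j_s(x)\to f_s(x)$ for all $s$ and $x$. Then $\mathrm E_x^\sigma c_t\le\liminf_j\mathrm E_x^{\sigma^j}c_t$ for all $t$ and $x$.

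Proof. For $t=0$ this holds because $c$ is l.s.c. Assume it for $t-1$. Let $w^j(z)$ and $w(z)$ be the expected values of $c_t$ given $x_1=z$, under $\sigma^j$ and $\sigma$. Then $w\le\liminf_jw^j$. Put $\omega_i=\min\{i,\inf_{j\ge i}w^j\}$. By strong continuity,

$$\liminf_j\int w^j(z)\,Q(\mathrm dz|x,f_0^j(x))\ge\int\omega_i(z)\,Q(\mathrm dz|x,f_0(x)).$$

Let $i\to\infty$ and use monotone convergence. □

Proof of Theorem 3.2. Fix $\eta\in(0,1)$ and a policy $\pi$ with $J(\pi,x_0)<+\infty$. Then $b:=\sup_nJ_n(\pi,x_0)$ is finite. It suffices to find a Markov policy $\sigma$ with decreasing decision functions such that

$$J_n(\sigma,x_0)\le J_n(\pi,x_0)+\eta b\quad\text{for all }n. \tag{10}$$

*Step 1: a compact set of policies.* Put $\beta(x)=\inf_{\pi'}\sup_nJ_n(\pi',x)$, which is finite because $J^*(x)$ is. Let $\eta_t=\eta2^{-t-1}$, and define the compact intervals

$$I_t(x)=\{a\in A(x):\eta_t\,c(x,a)\le2(t+1)\beta(x)\}.$$

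Let $H$ be the set of sequences $\{f_t\}$ of decreasing functions with $f_t(x)\in I_t(x)$, endowed with pointwise convergence. Monotone functions are measurable, so the elements of $H$ are Markov policies. Since $\beta(x)\ge\min_ac(x,a)$, Lemma 6.1 with $v=0$ shows that $H$ is nonempty. It is convex, and it is compact by Tychonoff's theorem.

Convergence of monotone functions to a monotone $f$ is determined by a countable set of points: the rationals in $X$, any endpoints belonging to $X$, and the discontinuities of $f$. Hence $H$ is first countable, and it is enough to work with sequences.

*Step 2: weighted problems.* Fix a horizon $m$, and let $\Delta$ be the simplex of probability vectors $\mu=(\mu_0,\dots,\mu_m)$. Put

$$\nu_n=\mu_n+\eta_n,\qquad\lambda_t=\sum_{n=t}^m\frac{\nu_n}{n+1}.$$

Then $\sum_n\nu_nJ_n=\sum_t\lambda_t\mathrm Ec_t$ under any policy. The weights $\lambda_t$ decrease, their sum is at most $2$, and $\lambda_t\ge\eta_t/(t+1)$. Starting from $v^\mu_{m+1}=0$, define

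$$G_t^\mu(x,a)=\lambda_tc(x,a)+\mathrm Ev^\mu_{t+1}(F(x,a,\xi)),\qquad v_t^\mu(x)=\inf_{a\in A(x)}G_t^\mu(x,a).$$

For every policy $\pi'$, backward induction and summation by parts give

$$v_t^\mu(x)\le\sum_{s=t}^m\lambda_s\,\mathrm E_x^{\pi'}c_{s-t}\le2\sup_nJ_n(\pi',x).$$

Thus $v_t^\mu\le2\beta$, Lemma 6.1 applies at each stage of the induction, and all minimizers of $G_t^\mu(x,\cdot)$ lie in $I_t(x)$.

Let $M(\mu)$ be the set of $\{f_t\}\in H$ such that $f_t(x)$ minimizes $G_t^\mu(x,\cdot)$ for all $x$ and all $t\le m$. This set is nonempty and convex. For $\sigma\in M(\mu)$,

$$\sum_n\nu_nJ_n(\sigma,x_0)=v_0^\mu(x_0)\le\sum_n\nu_nJ_n(\pi,x_0). \tag{11}$$

*Step 3: continuity.* Let $\mu^j\to\mu$ and $\sigma^j\to\sigma$, with $\sigma^j\in M(\mu^j)$. The ratios of the corresponding weights $\lambda_t$ tend to $1$. So there are numbers $r_j\ge1$ with $r_j\to1$ and

$$r_j^{-1}G_t^\mu\le G_t^{\mu^j}\le r_jG_t^\mu,\qquad t\le m.$$

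Since $G_t^\mu$ is l.s.c., it follows that $\sigma\in M(\mu)$. Hence $M$ has a closed graph, and $H'=\bigcup_\mu M(\mu)$ is compact.

Moreover, $v_0^{\mu^j}(x_0)\to v_0^\mu(x_0)$, so the left side of (11) converges. Each $J_n(\cdot,x_0)$ is l.s.c. by Lemma 6.2, and its weight is at least $\eta_n$. Therefore $J_n(\sigma^j,x_0)\to J_n(\sigma,x_0)$ for each $n\le m$. As $\Delta$ is compact, this shows that $J_n(\cdot,x_0)$ is continuous on $H'$. By Tietze's theorem, its restriction to $H'$ has a continuous extension $\tilde J_n$ to $H$.

*Step 4: a fixed point.* For $\sigma\in H$, let $R(\sigma)$ be the set of $\mu\in\Delta$ that maximize $\sum_n\mu_n[\tilde J_n(\sigma)-J_n(\pi,x_0)]$.

The Fan–Glicksberg theorem [11] states that a multifunction from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided that it has a closed graph and nonempty convex values. It applies to $(\mu,\sigma)\to R(\sigma)\times M(\mu)$ on $\Delta\times H$. At a fixed point, $\sigma\in H'$, and (11) gives

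$$\begin{aligned}\max_{n\le m}\big[J_n(\sigma,x_0)-J_n(\pi,x_0)\big]&=\sum_n(\nu_n-\eta_n)\big[J_n(\sigma,x_0)-J_n(\pi,x_0)\big]\\&\le\sum_n\eta_nJ_n(\pi,x_0)\le\eta b.\end{aligned}$$

So, for every $m$, some $\sigma^m\in H$ satisfies the inequality in (10) for $n\le m$. The set $H$ does not depend on $m$, so a subsequence of $\{\sigma^m\}$ converges in $H$. By Lemma 6.2, its limit satisfies (10). □

## 7. REMARKS ON THE VANISHING DISCOUNT APPROACH

**Remark 7.1.**

a) In both examples a stationary average optimal policy exists and $J^*$ is constant. By Lemma 5.8, also $(1-\alpha)V_\alpha^*(x)\to J^*(x)$ as $\alpha\uparrow1$. These are the usual conclusions of the vanishing discount approach. By Theorem 3.1, they cannot replace the hypotheses of Section 7 in [9].

b) In the examples, the monotone discount optimal policies given by [9] all have infinite average cost. So does any stationary policy that is a pointwise limit of them, since it is monotone too. By Theorem 3.1 b, this remains true if the average cost is defined with $\liminf$.

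c) The examples do not contradict [9] or [6, 7, 15]. Lemma 5.1 with $b=x_0^+$ gives $\mathrm Ec_n\ge1/(C(\ln n)^2)$, so the total cost is infinite under every policy. Hence no $f\in\mathbb F$ and no finite measurable $h$ bounded below satisfy the optimality inequality with optimal value zero,

$$h(x)\ge c(x,f(x))+\int h(z)\,Q(\mathrm dz|x,f(x)),\qquad x\in X.$$

Indeed, iterating this inequality would make the total cost finite.

## 8. CONCLUSIONS

Under Assumptions 3.1 and 3.2 and each of C1 – C4, a finite optimal average cost can be approached, from any given state, by monotone Markov policies. It need not be approached by monotone stationary policies, even within a finite error and even when a stationary optimal policy exists.

The examples use noise without a logarithmic moment and a cost that is not coercive in the state. It remains open here whether coercivity, or suitable moment and growth conditions, restore the optimality of monotone stationary policies under C1 – C4.
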